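# Beyond noise conditioning: overlap tails and the detection threshold of spiked tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the overlap of two independent draws from a prior says about the detection threshold of a spiked Gaussian tensor of order $d\ge3$. Perry, Wein and Bandeira showed by noise conditioning that the spike is undetectable when the rate function of this overlap lies above $\frac{\lambda^2}{2}\frac{t^d}{1+t^d}$. We show that this curve can be lowered at every $t\in(0,1)$, with no further assumption on the prior. We also prove a sharp comparison theorem: a prior whose overlap tails are no heavier than those of a sphere is at least as hard to detect as that sphere. Finally, the basic second moment method is never tight for tensors with subgaussian priors. It misses the threshold by a universal factor, whose best value lies between $1.098$ and $1.113$ for $d=3$, and between $1/\sqrt{\log 2}$ and $2/\sqrt e$ as $d\to\infty$.

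The proofs rest on two inequalities for the Gaussian channel with arbitrary input. One says that two posterior samples never share more information than two independent observations of the same signal.

## 1 Introduction

In the spiked tensor model one observes $T=\lambda x^{\otimes d}+W$, where $W$ is Gaussian noise and the unit vector $x$ is drawn from a known prior. The simplest way to show that the spike cannot be detected is to bound the second moment of the likelihood ratio [MRZ15]. This computation sees the prior only through the *overlap* $\langle x,x'\rangle$ of two independent draws, so it needs no product structure or symmetry.

For matrices the method often finds the exact threshold [PWBM18]. For tensors it can lose a factor approaching $\sqrt2$. Perry, Wein and Bandeira [PWB20] recovered that factor as $d\to\infty$ by conditioning on the value of $\langle W,x^{\otimes d}\rangle$. If $\Pr[\langle x,x'\rangle\ge t]\approx e^{-nf(t)}$, their theorem rules out detection below the value $\lambda_{\rm nc}$ given by
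$$\lambda_{\rm nc}^2=\inf_{0<t\le1}\ 2f(t)\,\frac{1+t^d}{t^d}.$$
At fixed $d$ this bound generally falls short of the exact thresholds that are now known. One might expect that the shortfall is the price of knowing only $f$. We examine this through three questions.

- *Is noise conditioning the best criterion based on the rate function?*

  It is not. A positive $\lambda_{\rm nc}$ can be the true threshold only when the infimum above is attained at $t=1$.

- *Can the rate function alone give an exact threshold at fixed $d$, away from that case?*

  It can. Our criterion is exact for the spherical prior in every order. Thus the sphere is the easiest prior with its overlap tails.

- *Can the basic second moment method be tight for a tensor, as it is for matrices?*

  For subgaussian priors it cannot. The loss is at least a factor $\kappa_d>1$ that depends only on $d$, and our $\kappa_d$ is close to optimal.

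| Prior, $d=3$ | Second moment | Noise conditioning | This paper | Exact |
|---|---|---|---|---|
| Spherical | 1.399 | 1.585 | 1.706 | 1.706 |
| Rademacher | 1.159 | 1.455 | 1.524 | 1.535 |

*Table 1. Numerical values of lower bounds on the threshold. The first three columns use only the rate function. For the last, see [JLM20, Che19, Nis26].*

**Techniques and earlier work.** Exact thresholds are known for i.i.d. priors [LMLKZ17, Che19, CHL21] and for the sphere [JLM20]. More general free energy formulas [Ree20, CMX22] take as input the free energy of a linear observation of $x$, which must then be computed prior by prior. Among criteria that use only overlap tails, that of [PWB20] is the strongest we know of. Its curve reappears in the all-or-nothing theorem of Niles-Weed and Zadik [NZ20].

We bound the free energy of the linear observation in terms of $f$. Two posterior samples with overlap $t$ must share about $nf(t)$ nats of information. In [NZ20] this fact is combined with data processing. Our new ingredients are two sharper bounds on the shared information (Proposition 4) and a comparison principle that solves the resulting inequalities (Lemma 7).

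The other tools are established ones. We use the Bayesian form [EM22] of Eldan's stochastic localization [Eld13]. We return from the linear observation to the tensor by Guerra interpolation at fixed overlap, following El Alaoui and Krzakala [EK18]. Our Brascamp–Lieb step is related to the inverse log-Sobolev inequality of [AKSW12]. For other recent work on couplings under an information constraint, see [Liu26, ZCOW26].

### 1.1 Preliminaries

Fix $d\ge3$. We use the normalization of [PWB20]: $W$ is the symmetrization of a tensor with i.i.d. $\mathcal N(0,2/n)$ entries. A prior $\mathcal X=(\mathcal X_n)$ is a sequence of laws on the unit spheres of $\mathbb R^n$. Let $P_n$ be the law of $T$ and $Q_n$ the law of $W$. Throughout, $s=\lambda^2/2$, and similarly for decorated versions of $s$ and $\lambda$. For independent $x,x'\sim\mathcal X_n$,
$$1+\chi^2(P_n\|Q_n)=\mathbb E\exp\big(ns\langle x,x'\rangle^d\big).$$

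A *rate function* for $\mathcal X$ is a nondecreasing, left-continuous $f:[0,1]\to[0,\infty]$ with $f(0)=0$ and
$$\limsup_{n\to\infty}\tfrac1n\log\Pr\big[|\langle x,x'\rangle|\ge t\big]\le-f(t)\qquad(0\le t<1).$$
We call $\mathcal X$ *subgaussian* if $\Pr[|\langle x,x'\rangle|\ge t]\le Ce^{-cnt^2}$ for some constants $C,c>0$. It suffices to check this for small $t$, so the priors covered by [PWB20] are subgaussian.

The spike is *hidden at $\lambda$* if $\mathrm{TV}(P_n,Q_n)\to0$ and $\mathbb E\langle x,\hat x(T)\rangle^2\to0$ for every unit-vector estimator $\hat x$. *Strong detection* means $\mathrm{TV}(P_n,Q_n)\to1$.

### 1.2 Summary of results

Define
$$g_d(t)=\frac{t^d}2+\frac d2\int_0^t\Big(\frac{1-t}{1+t-2u}\Big)^2u^{d-1}\,du,\qquad c_d=(d-1)\big(2^{1/(d-1)}-1\big),$$
and put $\gamma_d(t)=\min\{g_d(t),\,c_dt^d\}$. The constant $c_d$ decreases from $c_3=0.828\ldots$ to $\log2$.

**Theorem 1 (A lower curve).** *Let $\mathcal X$ be subgaussian with rate function $f$.*

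1. *If $f\ge\frac{\lambda_*^2}{2}\gamma_d$ on $[0,1]$, the spike is hidden at every $\lambda<\lambda_*$.*
2. *We have $\gamma_d(t)<t^d/(1+t^d)$ for all $t\in(0,1)$.*
3. *If $0<\lambda_{\rm nc}<2\sqrt{f(1)}$, the spike is hidden at some $\lambda>\lambda_{\rm nc}$.*

The spherical prior has rate function $f_{\rm sph}(t)=-\frac12\log(1-t^2)$. Its threshold [JLM20] is given by
$$\lambda_{\rm sph}^2=\inf_{0<t<1}\frac{2(-\log(1-t)-t)}{t^d}.$$

**Theorem 2 (Comparison with a sphere).** *Let $\alpha>0$ and $F\in(0,\infty]$. If $\mathcal X$ is subgaussian with rate function $f\ge\min\{\alpha f_{\rm sph},F\}$, then the spike is hidden at every*
$$\lambda<\min\{\sqrt\alpha\,\lambda_{\rm sph},\ 2\sqrt F\}.$$

For $F=\infty$ and $\alpha\le1$, this bound is attained by the unit sphere of a subspace of dimension $\lfloor\alpha n\rfloor$.

For the last result let $a=1/(d-1)$ and
$$\kappa_d=c_d^{-1/2},\qquad\bar\kappa_d=\left(\frac{\int_0^1(u^{-1}-u)^a\,du}{\int_0^1(u^{-1}-1)^a\,du}\right)^{(d-1)/2}.$$

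**Theorem 3 (The second moment is never tight).**

1. *If $\mathcal X$ is subgaussian and $\chi^2(P_n\|Q_n)\le e^{o(n)}$ at $\lambda_0$, then the spike is hidden at every $\lambda<\kappa_d\lambda_0$.*
2. *For every $\kappa>\bar\kappa_d$ there are a subgaussian prior and a $\lambda_0>0$ such that $\chi^2(P_n\|Q_n)\to0$ at $\lambda_0$, while strong detection is possible at $\kappa\lambda_0$.*

The pair $(\kappa_d,\bar\kappa_d)$ is about $(1.099,1.113)$ for $d=3$ and $(1.132,1.147)$ for $d=4$. It tends to $(1/\sqrt{\log2},\,2/\sqrt e)\approx(1.201,1.213)$. We do not determine the best constant within this interval, and we do not claim that our criterion is optimal for every $f$.

Part 1 also applies after conditioning the spike on any event of probability $1-o(1)$, since this preserves subgaussianity. So no such conditioning can make the second moment method tight.

Section 2 proves the information inequalities and states the main lower bound, Theorem 5. Sections 3 and 4 deduce the lower bounds above from it, and Section 5 proves it. Appendix A constructs the priors for part 2 of Theorem 3.

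## 2 Lower bound techniques

### 2.1 The information shared by two posterior samples

Let $x$ have any law $\mu$ on the unit sphere, and observe
$$Y_r=r\sqrt n\,x+\beta_r\qquad(r\ge0),$$
where $\beta$ is an independent standard Brownian motion. The likelihood ratio of the path up to time $r$ against Wiener measure is $Z_r(Y_r)$, where
$$Z_r(y)=\int e^{\sqrt n\langle v,y\rangle-nr/2}\,\mu(dv).$$
Let $m_r$ and $\Sigma_r$ be the posterior mean and covariance of $x$, and set
$$\rho(r)=\mathbb E\|m_r\|^2,\qquad\psi(r)=\int_0^r\rho(u)\,du.$$
With $\tilde\beta$ the innovation Brownian motion, the filtering equations read
$$dm_r=\sqrt n\,\Sigma_r\,d\tilde\beta_r,\qquad \log Z_r(Y_r)=\frac n2\int_0^r\|m_u\|^2du+\sqrt n\int_0^r\langle m_u,d\tilde\beta_u\rangle.\tag{1}$$
Thus $\rho$ is nondecreasing with values in $[0,1]$, and $\psi(r)=\frac2n\mathbb E\log Z_r(Y_r)$, which is the I-MMSE relation [GSV05].

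Let $x'$ be a fresh sample from the posterior at time $r$. Then
$$\int_0^\infty\mathbb E\operatorname{tr}\Sigma_u^2\,du\le\frac1n,\qquad \mathbb E\big(\langle x,x'\rangle-\|m_r\|^2\big)^2\le3\big(\mathbb E\operatorname{tr}\Sigma_r^2\big)^{1/2}.\tag{2}$$
The first bound follows from (1). The second holds because the posterior variance of $\langle x,x'\rangle$ is $2m_r^\top\Sigma_rm_r+\operatorname{tr}\Sigma_r^2$.

For $0\le v\le t\le1$ define the continuous function
$$k(t,v)=\frac{(t-v)(1-v)}{1+t-2v},\qquad k(1,1)=0.$$

**Proposition 4.** *For every $\mu$, $n$ and $r>0$, the mutual information of $x$ and $x'$ satisfies*
$$\tfrac1nI(x;x')\le\int_0^rk\big(\rho(r),\rho(u)\big)\,du,\tag{3}$$
$$\tfrac1nI(x;x')\le\tfrac12\psi(2r)-\psi(r).\tag{4}$$

Since $I(x;Y_r)=\frac n2(r-\psi(r))$, inequality (4) says that $I(x;x')\le I(Y_r;Y_r')$, where $Y'$ observes the same $x$ through independent noise.

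*Proof.* We first derive an identity. Relative to the product of $\mu\otimes\mu$ and Wiener measure, the triple $(x,x',(Y_u)_{u\le r})$ has density $G(Y_r)$, where
$$G(y)=e^{\sqrt n\langle x+x',y\rangle-nr}/Z_r(y).$$
Let $\pi(x,x')$ be the Wiener expectation of $G$. Then $I(x;x')=\mathbb E\log\pi$, and given $(x,x')$ the path has density $G/\pi$. Also
$$\mathbb E\log G(Y_r)=nr-\tfrac n2\psi(r).$$

The gradient $\nabla\log G=\sqrt n(x+x'-m_r)$ is bounded. Given $(x,x')$, the path is therefore a Doob transform of Brownian motion with drift
$$\sqrt n\,(x+x'-\hat m_u),\qquad \hat m_u=\mathbb E[m_r\mid x,x',Y_u].$$
Put $V_u=\mathbb E\|m_r-\hat m_u\|^2$, and note that $\mathbb E\|x+x'-m_r\|^2=2-\rho(r)$. Girsanov's theorem (Föllmer's entropy formula, see [Leh13]) gives
$$\mathbb E\log\frac{G}{\pi}=\frac n2\int_0^r\mathbb E\|x+x'-\hat m_u\|^2du=\frac n2\int_0^r\big(2-\rho(r)-V_u\big)du.$$
Subtracting,
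$$\frac1nI(x;x')=\frac12\int_0^r\big(\rho(r)-\rho(u)+V_u\big)\,du.\tag{5}$$
We bound $V_u$ in two ways.

*Using the past.* Write $t=\rho(r)$ and $v=\rho(u)$. The vector $D=x+x'-2m_u$ is a function of $(x,x',Y_u)$, and
$$\mathbb E\|m_r-m_u\|^2=t-v,\qquad\mathbb E\langle m_r-m_u,D\rangle=2(t-v),\qquad\mathbb E\|D\|^2=2(1+t-2v).$$
Predicting $m_r$ by $m_u$ plus the best multiple of $D$ yields
$$V_u\le\frac{(t-v)(1-t)}{1+t-2v},$$
with $V_u=0$ if $v=1$. Inserting this in (5) gives (3).

*Using the future.* Let $h=r-u>0$. Given $(x,x',Y_u)$, the vector $Y_r$ has density proportional to $e^{-U}$, where
$$U(y)=\frac{\|y-Y_u\|^2}{2h}-\sqrt n\langle x+x',y\rangle+\log Z_r(y),\qquad\nabla^2U=h^{-1}\mathrm{Id}+n\Sigma_r.$$
The Brascamp–Lieb inequality [BL76] states that $\operatorname{Var}\varphi\le\mathbb E\langle\nabla\varphi,(\nabla^2U)^{-1}\nabla\varphi\rangle$ under such a strictly log-concave law. Apply it to each coordinate of $m_r$, whose Jacobian is $\sqrt n\,\Sigma_r$, and average over the conditioning:
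$$V_u\le\mathbb E\operatorname{tr}\Big[\Sigma_r^2\big(\Sigma_r+(nh)^{-1}\mathrm{Id}\big)^{-1}\Big].$$
Now condition on $Y_r$. The vector $(Y_{r+h}-Y_r)/(h\sqrt n)$ equals $x$ plus independent noise of covariance $(nh)^{-1}\mathrm{Id}$. The trace above is exactly the reduction in squared error achieved by the best affine estimator of $x$ from this vector. The posterior mean does at least as well, so
$$V_u\le\rho(r+h)-\rho(r)=\rho(2r-u)-\rho(r).$$
Then (5) is at most $\frac12\int_0^r(\rho(2r-u)-\rho(u))\,du$, which is the right side of (4). ∎

### 2.2 Main lower bound theorem

For an absolutely continuous $B$ with $B(0)=0$, define
$$\mathcal KB(t)=\frac12\int_0^t\Big[1+\Big(\frac{1-t}{1+t-2u}\Big)^2\Big]B'(u)\,du.$$
This operator sends $t^d$ to $g_d$, and $\mathcal KB(1)=B(1)/2$. Direct integration gives
$$\mathcal K\big[(\,\cdot-v)_+\big](t)=k(t,v)\qquad(v\le t).\tag{6}$$

**Theorem 5.** *Let $\mathcal X$ be subgaussian with rate function $f$, and let $s_*=\lambda_*^2/2>0$. Suppose that one of the following holds on $[0,1]$.*

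*(a) $f\ge s_*\gamma_d$.*

*(b) $f\ge\mathcal KB$ for some continuous convex $B:[0,1]\to\mathbb R$ with $B(0)=0$ and $B(t)\ge s_*t^d$.*

*Then the spike is hidden at every $\lambda<\lambda_*$.*

### 2.3 Proof idea

If $\rho$ stays at $0$ until time $r$ and then rises abruptly to $t$, inequality (3) reads $f(t)\le rt/(1+t)$. Applied to $x^{\otimes d}$ in place of $x$, this is the noise conditioning curve.

We apply Proposition 4 to $x$ itself. Let
$$\phi_s(r)=\sup_{u\ge0}\,(ru-su^d).$$
This is a constant multiple of $s^{-a}r^{1+a}$. At $r=sdt^{d-1}$ it has value $(d-1)st^d$ and derivative $t$.

The spike can become visible only when $\psi$ reaches $\phi_s$. At a point of first contact, $\psi$ is bounded by this smooth curve on both sides, which prevents an abrupt rise of $\rho$. Inequality (3) exploits the bound to the left of the contact point, and (4) exploits the bound to the right.

## 3 Results for priors with spherical tails

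*Proof of Theorem 2.* We may take $F$ finite. Let $B_0(t)=\alpha(-\log(1-t)-t)$, so that $B_0'(u)=\alpha u/(1-u)$. Partial fractions give
$$\int_0^t\Big(\frac{1-t}{1+t-2u}\Big)^2\frac{u}{1-u}\,du=t-\log(1+t),$$
and therefore $\mathcal KB_0=\alpha f_{\rm sph}$ on $[0,1)$.

Let $t_0=1-e^{-2F/\alpha}$. Define $B$ to equal $B_0$ on $[0,t_0]$ and to follow the tangent line at $t_0$ afterwards. Then $B$ is convex and $B(1)=2F$.

Since $B'\le B_0'$, we have $\mathcal KB\le\alpha f_{\rm sph}$. The function $B$ is a nonnegative mixture of the functions $(\,\cdot-v)_+$, and $k(t,v)\le(1-v)/2$. So (6) gives $\mathcal KB\le B(1)/2=F$. Hence $\mathcal KB\le f$.

Take $s_*=\min\{\alpha\lambda_{\rm sph}^2/2,\,2F\}$. The inequality $B(t)\ge s_*t^d$ holds on $[0,t_0]$ and at $t=1$. It holds in between because $B$ is affine there. Theorem 5(b) applies. ∎

As an application, consider any subgaussian prior on $e^{Fn+o(n)}$ points with rate function $\min\{f_{\rm sph},F\}$, the distance distribution of a random spherical code. Its detection threshold is exactly $\min\{\lambda_{\rm sph},2\sqrt F\}$. Indeed, above $2\sqrt F$ the union bound of [PWB20] gives strong detection. Above $\lambda_{\rm sph}$, the likelihood ratio test for the spherical prior is rotation invariant and so detects every spike.

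## 4 Results for general priors

*Proof of Theorem 1.* Part 1 is Theorem 5(a).

For part 2, equation (6) with $v=0$, evaluated at $t^d$, gives
$$\frac{t^d}{1+t^d}=\frac{t^d}2+\frac d2\int_0^t\Big(\frac{1-t^d}{1+t^d-2u^d}\Big)^2u^{d-1}du.$$
The function $(1-u^d)/(1-u)$ is strictly increasing. For $u<t<1$ it follows that
$$\frac{1+t-2u}{1-t}=2\,\frac{1-u}{1-t}-1>2\,\frac{1-u^d}{1-t^d}-1=\frac{1+t^d-2u^d}{1-t^d}.$$
Comparing integrands gives $g_d(t)<t^d/(1+t^d)$.

For part 3, choose $t_0<1$ with $4f(t_0)>\lambda_{\rm nc}^2$. On $[t_0,1]$ we have $\gamma_d\le1/2$, so $2f/\gamma_d\ge4f(t_0)$. On $(0,t_0]$, the ratio of $t^d/(1+t^d)$ to $\gamma_d(t)$ is bounded below by a constant greater than $1$, by part 2, continuity and $c_d<1$. Hence $\inf 2f/\gamma_d>\lambda_{\rm nc}^2$, and part 1 applies. ∎

*Proof of Theorem 3, part 1.* Every moment $\mathbb E\langle x,x'\rangle^j=\|\mathbb Ex^{\otimes j}\|^2$ is nonnegative. Therefore
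$$\mathbb E\cosh\big(ns_0\langle x,x'\rangle^d\big)\le1+\chi^2(P_n\|Q_n)\le e^{o(n)}.$$
By Markov's inequality, $s_0t^d$ is a rate function. Apply Theorem 5(a) with $s_*=s_0/c_d$. ∎

## 5 Proof of Theorem 5

### 5.1 Overview

If $d$ is even, multiply $x$ by an independent random sign. This changes neither the hypotheses nor the conclusion.

Fix $0<s<s_*$. Given the spike $x$, the likelihood ratio $L=dP_n/dQ_n$ is
$$L=\int\exp\Big(\sqrt{ns}\,H(v)+ns\langle x,v\rangle^d-\frac{ns}2\Big)\mathcal X_n(dv),\tag{7}$$
where $H$ is a centered Gaussian process with covariance $\langle v,v'\rangle^d$. Write $L=L_0+L_1$, where $L_0$ is the contribution of $|\langle x,v\rangle|<\varepsilon$. We show that under $P_n$, $L_1\to0$ in probability and $\mathbb EL_0\to1$.

The bound on $L_1$ goes through the functions
$$\psi_{n,x}(r)=\frac2n\,\mathbb E_z\log\int\exp\Big(\sqrt{nr}\,\langle z,v\rangle+nr\langle x,v\rangle-\frac{nr}2\Big)\mathcal X_n(dv),$$
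where $z$ is standard Gaussian. They vanish at $0$, and Gaussian integration by parts shows that they are $3$-Lipschitz.

Call a nondecreasing, left-continuous $\rho:(0,\infty)\to[0,1]$ a *profile* if, with $\psi(r)=\int_0^r\rho$, for all $r>0$,
$$f(\rho(r))\le\int_0^rk(\rho(r),\rho(u))\,du\qquad\text{and}\qquad f(\rho(r))\le\tfrac12\psi(2r)-\psi(r).\tag{8}$$

### 5.2 Passing to the limit

**Lemma 6.** *Suppose every profile satisfies $\psi(r_0)\le b$. Then $\mathcal X_n\{x:\psi_{n,x}(r_0)>b+\eta\}\to0$ for every $\eta>0$.*

*Proof.* Suppose that along a subsequence these sets have probability bounded away from $0$. We pass to further subsequences freely.

*Step 1: a subset on which the free energy concentrates.* The $3$-Lipschitz functions vanishing at $0$ form a compact metric space under local uniform convergence. So the law of $\psi_{n,x}$, conditioned on the set in the statement, converges weakly. Take $\psi$ in the support of the limit, so that $\psi(r_0)\ge b+\eta$.

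Shrinking a ball around $\psi$ slowly, we obtain sets $E_n$ with $\mathcal X_n(E_n)\ge1/n$ such that $\psi_{n,x}\to\psi$ uniformly over $x\in E_n$. The prior $\mu_n=\mathcal X_n(\,\cdot\mid E_n)$ still has rate function $f$.

Run the observation process of Section 2.1 with prior $\mu_n$, and write $\rho_n$ for its function $\rho$. Let $Z_r$ and $\bar Z_r$ be the likelihood ratios of $\mu_n$ and $\mathcal X_n$, both evaluated at $Y_r$. Then $Z_r\le n\bar Z_r$ and $\mathbb E[\bar Z_r/Z_r]=1$, so $\frac1n\log(\bar Z_r/Z_r)\to0$ in probability. Given $x$, the Gaussian Poincaré inequality bounds the variance of $\log\bar Z_r$ by $nr$. Hence $\frac2n\log Z_r\to\psi(r)$ in probability. By (1) and boundedness,
$$\int_0^r\|m_u\|^2du\to\psi(r)\quad\text{in }L^1.\tag{9}$$
Taking expectations shows that $\psi$ is convex. Its left derivative $\rho$ takes values in $[0,1]$, and $\rho_n\to\rho$ at the continuity points of $\rho$.

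*Step 2: the overlap concentrates.* Let $r$ be such a point. Since $\|m_u\|^2$ is a submartingale,
$$\|m_r\|^2\le\mathbb E\Big[\frac1h\int_r^{r+h}\|m_u\|^2du\ \Big|\ Y_r\Big].$$
By (9), the right side tends in $L^1$ to $(\psi(r+h)-\psi(r))/h$. Letting $h\downarrow0$ gives $\mathbb E(\|m_r\|^2-\rho(r))_+\to0$. The means also converge, so $\|m_r\|^2\to\rho(r)$ in $L^1$.

By (2), along a subsequence $\mathbb E\operatorname{tr}\Sigma_r^2\to0$ for almost every $r$. So for almost every $r$, the posterior pair satisfies $\langle x,x'\rangle\to\rho(r)$ in probability.

*Step 3: $\rho$ is a profile.* For such an $r$ and $0\le t<\rho(r)$, the event $\langle x,x'\rangle\ge t$ has probability $p_n\to1$ under the law of the pair. If $q_n$ is its probability under $\mu_n\otimes\mu_n$, data processing gives
$$I(x;x')\ge p_n\log(1/q_n)-\log2.$$
Letting $n\to\infty$ and then $t\uparrow\rho(r)$, we get $\liminf\frac1nI(x;x')\ge f(\rho(r))$. This is trivial if $\rho(r)=0$.

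Proposition 4 and dominated convergence now give (8) for almost every $r$. Limits from the left extend it to all $r>0$. So $\rho$ is a profile with $\psi(r_0)>b$, a contradiction. ∎

### 5.3 A comparison principle

**Lemma 7.** *Under either hypothesis of Theorem 5, every profile satisfies $\psi\le\phi_{s_*}$.*

*Proof.* Let $A(u)=\sup_{r'\ge0}(r'u-\psi(r'))$. Fix $r>0$ and put $t=\rho(r)$. Then $A(t)=rt-\psi(r)$, and
$$A(u)=\int_0^r(u-\rho(w))_+\,dw\qquad(0\le u\le t).$$
By (6), the first inequality in (8) says that $f(t)\le\mathcal KA(t)$.

For $t<1$ and $D(0)=0$, integration by parts gives
$$\mathcal KD(t)=D(t)-\int_0^t\frac{2(1-t)^2}{(1+t-2u)^3}\,D(u)\,du.$$
The kernel here is nonnegative and has mass at most $1/2$. For $t=1$ we have $\mathcal KD(1)=D(1)/2$. Taking $D=B-A$, we conclude that for any $\delta>0$,
$$B-A\le\delta\text{ on }[0,t]\ \text{ and }\ B(t)-A(t)>\delta/2\quad\Longrightarrow\quad f(t)<\mathcal KB(t).\tag{10}$$

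*Hypothesis (b).* Let $B^*(r)=\max_{u\in[0,1]}(ru-B(u))$ and $\delta=\sup_{r\ge0}(\psi(r)-B^*(r))$. Since $\psi(r)\le r$, we have $\delta\le B(1)<\infty$. Suppose $\delta>0$.

The function $B$ is continuous, convex and nondecreasing, so Legendre duality gives $A\ge B-\delta$. Choose $r$ with $\psi(r)-B^*(r)>\delta/2$, and let $t=\rho(r)$. Then
$$B(t)-A(t)=B(t)-rt+\psi(r)\ge\psi(r)-B^*(r)>\delta/2.$$
By (10), $f(t)<\mathcal KB(t)$, contrary to (b). Hence $\psi\le B^*\le\phi_{s_*}$.

*Hypothesis (a).* Write $\phi=\phi_{s_*}$ and $B(u)=s_*u^d$. Suppose $\psi-\phi$ is positive somewhere. As $\phi$ is superlinear, this difference attains a maximum $\delta>0$ at some $r>0$. Since $\psi$ is convex and $\phi$ is differentiable, $t=\rho(r)$ equals $\phi'(r)$. Thus $\phi(r)=(d-1)s_*t^d$.

We have $A\ge B-\delta$, with equality at $t$. So (10) gives $f(t)<s_*g_d(t)$. The second inequality in (8) gives
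$$f(t)\le\tfrac12\big(\phi(2r)+\delta\big)-\phi(r)-\delta=(2^a-1)\phi(r)-\tfrac\delta2<c_ds_*t^d.$$
Hence $f(t)<s_*\gamma_d(t)$, contrary to (a). ∎

### 5.4 Overlaps in $[\varepsilon,1]$

We use Talagrand's positivity principle in the form given by Panchenko [Pan07]. It is needed only for odd $d$.

> For each $\eta>0$ there is a random function $\zeta$ on the unit sphere of $\mathbb R^n$ with the following properties. It is a mixture of centered Gaussian processes whose variances are bounded in terms of $\eta$ alone. For every probability measure $\nu$ on the sphere, two independent samples from the measure proportional to $e^\zeta\nu$ have overlap at most $-\eta$ with probability at most $\eta$, averaged over $\zeta$.

Fix $x$ and $t\in[\varepsilon,1]$, and let $r=sdt^{d-1}$. Let $L_S$ be the contribution to (7) of the slab
$$S=\{v:t\le\langle x,v\rangle\le t+\eta\},$$
which we may assume has positive measure. With $H$, $z$ and $\zeta$ independent, put
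$$\varphi(\tau)=\mathbb E\log\int_S\exp\Big(\sqrt{\tau ns}\,H(v)+\sqrt{(1-\tau)nr}\,\langle z,v\rangle-\tfrac n2\big(\tau s+(1-\tau)r\big)+\zeta(v)\Big)\mathcal X_n(dv).$$
Let $R$ be the overlap of two samples from the corresponding Gibbs measure. Gaussian integration by parts and the positivity principle give
$$\varphi'(\tau)=\tfrac n2\,\mathbb E[rR-sR^d]\le\tfrac n2\big(\phi_s(r)+2s\eta\big).$$

By Jensen's inequality, deleting $\zeta$ changes $\varphi$ by $O_\eta(1)$. The bounds on $\langle x,v\rangle$ in $S$ therefore give
$$\varphi(0)\le\tfrac n2\psi_{n,x}(r)-nrt+O_\eta(1),\qquad\mathbb E[\log L_S\mid x]\le\varphi(1)+ns(t+\eta)^d+O_\eta(1).$$
Since $rt-st^d=\phi_s(r)$, we obtain
$$\tfrac1n\mathbb E[\log L_S\mid x]\le\tfrac12\big(\psi_{n,x}(r)-\phi_s(r)\big)+C\eta+o(1),$$
with $C$ depending only on $s$ and $d$.

By Lemmas 6 and 7, $\psi_{n,x}(r)\le\phi_{s_*}(r)+\eta$ with probability $1-o(1)$ over $x$. The difference $\phi_s(r)-\phi_{s_*}(r)$ is bounded below by a positive constant for $t\in[\varepsilon,1]$. Also $\operatorname{Var}(\log L_S\mid x)\le ns$. So for small $\eta$, Chebyshev's inequality shows that $L_S\to0$ in probability.

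Finitely many slabs cover the overlaps in $[\varepsilon,1]$. For even $d$, the overlaps in $[-1,-\varepsilon]$ contribute the same amount by symmetry. For odd $d$, their contribution has mean at most $e^{-ns\varepsilon^d}$. Thus $L_1\to0$ in probability, for every $\varepsilon>0$.

### 5.5 Overlaps in $[0,\varepsilon)$

This step is the usual second moment computation. With $R$ now the overlap of two independent draws from the prior,
$$\mathbb EL_0=\mathbb E\big[e^{nsR^d}\mathbf 1_{|R|<\varepsilon}\big].$$
By subgaussianity and $d\ge3$, the integrand tends to $1$ in probability. It is at most $e^{\varepsilon nsR^2}$, which is bounded in $L^2$ when $\varepsilon$ is small. Hence $\mathbb EL_0\to1$.

### 5.6 Non-detection and non-recovery

Under $P_n$ we have $\mathbb E[1/L]=1$. With the last two subsections, this shows that $L$ and $1/L$ are tight. By Fatou's lemma, any subsequential weak limit $\Lambda$ of $L$ has $\mathbb E\Lambda\le1$ and $\mathbb E\Lambda^{-1}\le1$. Since $\Lambda+\Lambda^{-1}\ge2$, with equality only at $1$, we get $\Lambda=1$. Therefore
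$$\mathrm{TV}(P_n,Q_n)=\mathbb E(1-1/L)_+\to0.$$

Let $x'$ be a posterior sample given $T$. Then $\Pr[|\langle x,x'\rangle|\ge\varepsilon]=\mathbb E[L_1/L]\to0$ for every $\varepsilon>0$. For any unit-vector estimator,
$$\mathbb E\langle x,\hat x\rangle^2\le\mathbb E\big\|\mathbb E[xx^\top\mid T]\big\|_F\le\big(\mathbb E\langle x,x'\rangle^2\big)^{1/2}\to0.$$
This proves Theorem 5. ∎

## A Products of spheres

Take finitely many $w_j,b_j>0$ with $\sum w_j=\sum w_jb_j=1$. Let $x$ have independent blocks, the $j$-th uniform on the sphere of radius $\sqrt{w_jb_j}$ in dimension $\lfloor w_jn\rfloor$. Any remaining coordinates are zero. This prior is subgaussian. Define, for $y\ge0$,
$$\ell_1(y)=y-\log(1+y),\qquad\ell_2(y)=\sup_{0\le u<1}\big(yu-f_{\rm sph}(u)\big).$$
Laplace's method in each block gives
$$\tfrac1n\log\mathbb Ee^{n\theta\langle x,x'\rangle}\to\sum_jw_j\ell_2(\theta b_j)\qquad(\theta\ge0).\tag{11}$$

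**Lemma 8.** *If $\sum_jw_j\ell_1(rb_j)>\phi_s(r)$ for some $r>0$, then strong detection is possible.*

*Proof.* We use the standard interpolation (see [KM09]). Observe both a tensor with parameter $s'$ and the linear process up to time $r'$. Let $\Psi(s',r')$ be $2/n$ times the relative entropy of this pair from pure noise. By I-MMSE, its partial derivatives are $\mathbb ER^d$ and $\mathbb ER$, where $R$ is the overlap of two posterior samples.

Follow the path $(\tau s,\,(1-\tau)r+h)$ for $\tau\in[0,1]$, averaging over $h$ uniform in $[0,n^{-1/2}]$. Apply (2) conditionally on the tensor. It shows that $R$ is within $o(1)$ in $L^2$ of the nonnegative variable $\|m\|^2$, uniformly in $\tau$. The derivative along the path is therefore
$$\mathbb E[sR^d-rR]\ge-\phi_s(r)-o(1).$$
So $\Psi(s,0)\ge\Psi(0,r)-\phi_s(r)-o(1)$.

A Gaussian input maximizes mutual information at fixed covariance, so $\Psi(0,r)\ge\sum_jw_j\ell_1(rb_j)-o(1)$. Thus $\mathbb E_{P_n}\log L\ge cn$ for some $c>0$ and all large $n$. By symmetry the law of $\log L$ given $x$ does not depend on $x$, and its variance is at most $ns$. The event $L\ge e^{cn/2}$ then has probability tending to $1$ under $P_n$, and to $0$ under $Q_n$ by Markov's inequality. ∎

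*Proof of Theorem 3, part 2.* Let $J_i=\int_0^\infty\ell_i(y)\,y^{-2-a}dy$, which is finite since $0<a<1$. Integrate by parts twice and substitute $u=\ell_i'(y)$, so that $y=u/(1-u)$ for $i=1$ and $y=u/(1-u^2)$ for $i=2$. This gives
$$a(1+a)J_1=\int_0^1(u^{-1}-1)^adu,\qquad a(1+a)J_2=\int_0^1(u^{-1}-u)^adu.$$
Hence $\bar\kappa_d^2=(J_2/J_1)^{1/a}$.

Fix $\eta\in(0,1)$. Restrict the measure $b^{-2-a}db$ to a large compact interval in $(0,\infty)$, and round $b$ down to a fine grid. Both $\ell_i$ are increasing and continuous. So the resulting measure $\sum_jw_j\delta_{b_j}$ satisfies, with $M=r=1$,
$$\sum_jw_j\ell_2(\theta b_j)\le MJ_2\,\theta^{1+a}\quad\text{for all }\theta\ge0,\qquad\sum_jw_j\ell_1(rb_j)\ge(1-\eta)MJ_1\,r^{1+a}.$$
Rescaling all the $w_j$, or all the $b_j$, preserves these two inequalities with new values of $M$ and $r$. We may thus arrange $\sum w_j=\sum w_jb_j=1$.

Define $s_1$ by $\phi_{s_1}(\theta)=MJ_2\theta^{1+a}$. By (11) and Chernoff's bound, $s_1t^d$ is a rate function. For $s_0<s_1$, overlaps of size at least $\varepsilon$ therefore contribute $o(1)$ to the second moment. Section 5.5 then gives $\chi^2(P_n\|Q_n)\to0$ at $s_0$.

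On the other hand, $\phi_s=(s_1/s)^a\phi_{s_1}$. Lemma 8 gives strong detection whenever
$$s/s_1>(1-\eta)^{-1/a}\,\bar\kappa_d^2.$$
Given $\kappa>\bar\kappa_d$, choose $\eta$ small and $s_0$ close to $s_1$. Then $s=\kappa^2s_0$ satisfies this inequality. ∎
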